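\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal G}
\newcommand{\tG}{\widetilde{\mathcal G}}
\newcommand{\M}{\mathcal M}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{#1.}\ {\itshape #2}\par\medskip}

\title{Area of the Large-$N$ Spectrum of Randomly Perturbed Asymmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Short title: Spectral Area of Randomly Perturbed Matrices

\noindent PACS number(s): 02.10.Yn, 05.40.-a

\begin{abstract}
Let $A$ be an $N\times N$ matrix of independent centred Gaussian variables of
variance $N^{-1}v^2$, and let $H_0$ have a bounded large-$N$ limit. The
eigenvalues of $H_0+A$ then fill a domain $D$ of area at least $\pi v^2$. We
find what the ratio $|D|/\pi v^2$ measures when $v\to0$ after $N\to\infty$. It
diverges unless the limit of $H_0$ is similar to a normal operator by a
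transformation that has, with its inverse, a finite second moment. Suppose that
the fourth moments are finite, and that the spectral distribution of this
normal operator has local dimension $d$ and a support of upper box dimension
below two. Then the logarithmic average of the ratio tends to the mean of
$2K/(2-d)$, where $K$ is the squared eigenvalue condition number. The exponents
two and four are optimal, and the averaging cannot always be dropped. For
Hermitean or unitary $H_0$ the area is at most $2\pi v^2$ for every $v$.
\end{abstract}

Random matrices without symmetry go back to Ginibre \cite{Gin}, who found that
their eigenvalues cover a disk uniformly. Added to a fixed matrix, they model
disorder in open systems and networks, and noise in numerical linear algebra.
However thin the original spectrum may be, such a perturbation spreads it over
a two-dimensional region. Much is now understood about the edge of this region.
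Its size has received little attention.

This letter is concerned with $H_0+A$, where the entries of $A$ are independent
centred Gaussian variables of variance $N^{-1}v^2$. The matrices $H_0$ are
assumed to have bounded norms, and the normalized traces of all products of
$H_0$ and $H_0^*$ are assumed to converge. We take $N\to\infty$ first. Thus from
now on $H_0$ is an arbitrary element of a von Neumann algebra $\M$ with a
faithful normal tracial state $\tau$, the limit of $N^{-1}\mathrm{tr}$.
Unbounded operators are affiliated with $\M$, and $L^p$ consists of those for
which $\|Y\|_p^p=\tau|Y|^p$ is finite. Put
\begin{equation}
\begin{gathered}
R(z)=\lim_{\epsilon\downarrow0}\tau\,[(z-H_0)^*(z-H_0)+\epsilon]^{-1}
=\|(z-H_0)^{-1}\|_2^2\in(0,\infty],\\
D=\{z:\ R(z)>v^{-2}\}.
\end{gathered}
\label{D}
\end{equation}
The set $D$ is open and lies in the disk $|z|<\|H_0\|+v$.

Khoruzhenko \cite{Kh} found that the limiting eigenvalue density $\rho$ lives on
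$D$ and does not exceed $(\pi v^2)^{-1}$, so that the area $|D|$ is at least
$\pi v^2$. After work on special classes of $H_0$ \cite{BL,BCC,HZ}, it was
proved for all $H_0$ that $\rho$ obeys this bound, is positive on $D$ and has
support $\overline D$ (\cite{Zh,BYZ}; see \cite[Theorem 2.5]{EJ}). Convergence
of the eigenvalue distribution is due to \cite{Sn,TV}. The behaviour of $\rho$
near the boundary is analysed in \cite{EJ,AK}. These results give $D$ its
meaning, but our proofs use only the definition (\ref{D}).

Two examples are solved in \cite{Kh}. For $H_0=0$ the area is $\pi v^2$. For the
Jordan block with entries $h_0\ge v$, whose limit is $h_0$ times a unitary
operator with uniformly distributed spectrum, $D$ is the annulus
$||z|^2-h_0^2|<v^2$. Its area is exactly $2\pi v^2$, whatever $h_0$ is. Where
does the factor 2 come from, and which other factors can occur? To answer this
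we study the ratio and its logarithmic average,
\[
\alpha(v)=\frac{|D|}{\pi v^2},\qquad
\bar\alpha(v)=\frac1{\log(1/v)}\int_v^1\alpha(u)\,\frac{du}{u}.
\]

Call $H_0$ \emph{diagonalizable} if $H_0=S\Lambda S^{-1}$, where $\Lambda\in\M$
is normal and $S,S^{-1}\in L^2$. Fix such a factorization. Let $e$ be the
spectral resolution of $\Lambda$, let $\mu=\tau\circ e$ be its spectral
distribution, and let $\Sigma$ be the support of $\mu$. Write
$\Delta(\lambda,r)$ for the disk of radius $r$ about $\lambda$. The local
dimensions $d_-(\lambda)\le d_+(\lambda)$ are the lower and upper limits of
$\log\mu(\Delta(\lambda,r))/\log r$ as $r\to0$. They lie in $[0,2]$ for
$\mu$-almost all $\lambda$.

Put $P=S^*S$ and $Q=P^{-1}$. Let $P'$ and $Q'$ be their diagonal parts, that is,
their conditional expectations onto the commutant of $\Lambda$ in $\M$. Define a
measure $\nu$ and a function $K$ by
\begin{equation}
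\nu(E)=\|P'^{1/2}e(E)Q'^{1/2}\|_2^2=\int_EK\,d\mu .
\label{K}
\end{equation}
Since $Q'\ge P'^{-1}$, we have $1\le K\le\infty$, and $K=1$ when $S=1$. For a
matrix with simple eigenvalues $\lambda_j$ and biorthogonal right and left
eigenvectors $x_j,y_j$, formula (\ref{K}) gives $K(\lambda_j)=|x_j|^2|y_j|^2$.
This is the squared condition number, or diagonal overlap \cite{CM}. Our results
are as follows.

\claim{I}{Let $H_0\in\M$ be arbitrary. If $\alpha_*=\liminf_{v\to0}\alpha(v)$ is
finite, then $H_0$ is diagonalizable, with $\|S\|_2^2\le\alpha_*$ and
$\|S^{-1}\|_2^2\le\alpha_*$. If $\alpha_*=1$, then $H_0$ is normal.}

\claim{II}{For every diagonalizable $H_0$,
\begin{equation}
\liminf_{v\to0}\bar\alpha(v)\ge\int\frac{2K}{2-d_-}\,d\mu .
\label{low}
\end{equation}
If $S,S^{-1}\in L^4$ and the upper box dimension of $\Sigma$ is less than $2$,
then
\begin{equation}
\limsup_{v\to0}\bar\alpha(v)\le\int\frac{2K}{2-d_+}\,d\mu<\infty .
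\label{up}
\end{equation}
If in addition $d_-=d_+=d$ holds $\mu$-almost everywhere, it follows that
\begin{equation}
\lim_{v\to0}\bar\alpha(v)=\int\frac{2K(\lambda)}{2-d(\lambda)}\,d\mu(\lambda).
\label{main}
\end{equation}}

\claim{III}{If $H_0$ is normal with spectrum on a line or a circle, then
$|D|\le2\pi v^2$ for every $v$. On a circle of radius $h_0$, equality holds if
and only if $\mu$ is uniform and $v\le h_0$.}

\claim{IV}{Let $S,S^{-1}\in L^4$ and let $\Sigma$ lie in finitely many compact
regular $C^1$ arcs. Suppose that $\mu$ is the sum of an atomic part $\mu_0$ and
a part $\mu_1$ absolutely continuous with respect to arc length. Then no
averaging is needed:
\[
\lim_{v\to0}\alpha(v)=\int K\,d\mu_0+2\int K\,d\mu_1 .
\]}

So the two areas in \cite{Kh} are the values of $2\pi v^2/(2-d)$ at $d=0$ and
$d=1$, and Cantor spectra give the values in between. The dimension does not
change the power of $v$; it enters only the coefficient. Statement I and
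(\ref{low}) together refine the bound $|D|\ge\pi v^2$ at weak noise for every
$H_0$. The examples at the end show that the exponent 2 in I cannot be raised,
that the exponent 4 in II cannot be lowered, and that the average in
(\ref{main}) cannot always be removed.

Beyond the lower bound and explicitly solved cases, such as the quasinilpotent
operator of \cite{AH} with $|D|=\pi/\log(1+v^{-2})$, we know of no earlier
results on $|D|$. Several ideas used here do have precedents. The
$\varepsilon$-pseudospectrum of a fixed matrix with simple eigenvalues has area
asymptotic to $\pi\varepsilon^2\sum_jK(\lambda_j)$ \cite{BD,BKMS}, which is the
finite-dimensional prototype of the case $d=0$. Integrals of the squared
resolvent are used in \cite{Na,vC,DEY} to prove similarity to a normal operator
when the spectrum lies on a curve. In I nothing is assumed about the spectrum,
and only the areas of level sets along one sequence of levels are used. In
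information theory, dimension appears in a similar way in the response of a
random variable to weak Gaussian noise, with oscillations for Cantor
distributions \cite{WV}.

We begin with I. The first step is an operator form of Khoruzhenko's inequality.
Let $v\le1$ and write
\[
B=z-H_0,\qquad \G=(B^*B+\epsilon)^{-1},\qquad \tG=(BB^*+\epsilon)^{-1},
\]
so that $\tau\G=\tau\tG$ and $B^*\tG=\G B^*$. As in \cite{Kh}, for $z\in D$ let
$\epsilon=\gamma^2(z)>0$ solve $\tau\G=v^{-2}$, and put $\gamma=0$ off $D$. The
function $\gamma^2$ is smooth in $D$, and for $\delta>0$ the set
$\{\gamma^2\ge\delta\}$ is a compact subset of $D$. Hence
$\epsilon(z)=\max(\gamma^2(z),\delta)$ is Lipschitz. With this choice
$\tau\G\le v^{-2}$ everywhere, and almost everywhere
\begin{equation}
\frac{\partial}{\partial z^*}(B^*\tG)=\G\,(\epsilon+\beta B^*)\,\tG,
\qquad \beta=-\frac{\partial\epsilon}{\partial z^*}.
\label{dbar}
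\end{equation}
Where $\gamma^2>\delta$, differentiation of $\tau\tG=v^{-2}$ gives
$\beta=\tau(B\tG^2)/\tau(\tG^2)$. Almost everywhere else $\beta=0$. In both
cases the Schwarz inequality yields
\[
(\epsilon+|\beta|^2)\,\tau(\tG^2)\le\tau[(\epsilon+BB^*)\tG^2]\le v^{-2}.
\]
The row $\G^{1/2}(\epsilon^{1/2},B^*)$ has norm one, so
$\|\G^{1/2}(\epsilon+\beta B^*)\|^2\le\epsilon+|\beta|^2$. Therefore, for
$Y\in\M$,
\begin{equation}
\Bigl|\frac{\partial}{\partial z^*}\tau(YB^*\tG)\Bigr|
\le\|Y\G^{1/2}\|_2\,\bigl[(\epsilon+|\beta|^2)\tau(\tG^2)\bigr]^{1/2}
\le\frac{\|Y\G^{1/2}\|_2}{v}\le\frac{\|Y\|}{v^2}.
\label{pt}
\end{equation}
Integrate the derivative over $|z|<\|H_0\|+2$ and let $\delta\to0$. By Green's
formula the integral tends to
$(2i)^{-1}\oint\tau[Y(z-H_0)^{-1}]\,dz=\pi\tau(Y)$. Off $D$ the square bracket
in (\ref{pt}) equals $\delta\tau(\tG^2)$, which tends to zero because
$R(z)<\infty$. Dominated convergence gives
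$\pi|\tau(Y)|\le v^{-1}\int_D\|Y\G^{1/2}\|_2\,d^2z$, where from now on
$\epsilon=\gamma^2(z)$.

For $f$ continuous on $|z|\le\|H_0\|+2$ put
\[
M_v(f)=\frac1\pi\int_Df(z)\,\G\,d^2z\in L^1,\qquad X_v=M_v(1).
\]
The map $M_v$ is positive and $\|M_v(f)\|_1\le\alpha(v)\sup|f|$. One more
application of the Schwarz inequality gives
\begin{equation}
\tau(X_v)=\alpha(v),\qquad |\tau(Y)|^2\le\alpha(v)\,\tau(YX_vY^*).
\label{op}
\end{equation}
The choice $Y=1$ recovers $\alpha\ge1$. Moreover
$\|B\G\|_1\le\|\G^{1/2}\|_2=v^{-1}$, whence
\begin{equation}
\|M_v(zf)-H_0M_v(f)\|_1\le v\,\alpha(v)\sup|f| .
\label{int}
\end{equation}

Now take $v_k\to0$ with $\alpha(v_k)\to\alpha_*$. Let $\phi_f(Y)$ be the limit
of $\tau(YM_{v_k}(f))$ along a fixed free ultrafilter. By (\ref{op}) and
(\ref{int}),
\[
\phi_1(1)=\alpha_*,\qquad |\tau(Y)|^2\le\alpha_*\phi_1(Y^*Y),\qquad
\phi_{zf}(Y)=\phi_f(YH_0).
\]
We use two standard facts \cite[III.2.14 and III.3.8]{Ta}. First, a bounded
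functional on $\M$ splits into a normal part, given by an element of $L^1$, and
a singular part. The splitting is linear, preserves positivity and commutes with
multiplication by elements of $\M$. Second, every non-zero projection dominates
a non-zero projection on which a given positive singular functional vanishes. As
$\tau$ is faithful, that functional then vanishes on a sequence of projections
$p_j\uparrow1$.

Let $M(f)\in L^1$ be the normal part of $\phi_f$ and let $X=M(1)$. Then $M$ is
positive, $\tau(X)\le\alpha_*$ and $H_0M(f)=M(zf)$. Choose the $p_j$ for the
singular part of $\phi_1$. This part vanishes on $p_jY^*Yp_j$, so
$|\tau(Yp_j)|^2\le\alpha_*\tau(Yp_jXp_jY^*)$, and in the limit
\[
|\tau(Y)|^2\le\alpha_*\,\tau(YXY^*).
\]
For $Y=(X+\theta)^{-1}$ with $\theta>0$ this gives $\tau(Y)\le\alpha_*$. Thus
$X$ is injective and $\tau(X^{-1})\le\alpha_*$.

Put $S=X^{1/2}$, $\Lambda=S^{-1}H_0S$ and $\Phi(f)=S^{-1}M(f)S^{-1}$. The map
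$\Phi$ is positive and $\Phi(1)=1$, so its values are bounded. It satisfies
$\Lambda\Phi(f)=\Phi(zf)$. Hence $\Lambda=\Phi(z)\in\M$, and by the
Kadison--Schwarz inequality for positive maps on a commutative algebra,
\[
\Lambda\Lambda^*=\Lambda\Phi(z^*)=\Phi(|z|^2)\ge\Phi(z)^*\Phi(z)
=\Lambda^*\Lambda .
\]
The two ends have the same trace, so they coincide and $\Lambda$ is normal. If
$\alpha_*=1$, then $\tau(X+X^{-1})\le2$, which forces $X=1$. This proves I.

We turn to II. Put $T=v^{-2}$. Let $\Omega$ be a disk containing $\{R>1\}$ and
the unit neighbourhood of $\Sigma$. By Fubini's theorem,
\begin{equation}
\bar\alpha(v)=\frac1{\pi\log T}\int_1^T|\{R>s\}|\,ds
=\frac1{\pi\log T}\int_\Omega\min(R,T)\,d^2z+o(1).
\label{cake}
\end{equation}
For a finite positive measure $\sigma$ define
\[
U_\sigma(z,\eta)=\int\frac{d\sigma(\lambda)}{|z-\lambda|^2+\eta^2},\qquad
\eta_\sigma(z)=\inf\{\eta>0:\ U_\sigma(z,\eta)\le T\},
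\]
and $U_\sigma(z)=U_\sigma(z,0)$. Then
$\min(U_\sigma(z),T)=U_\sigma(z,\eta_\sigma(z))$. If $\sigma\ll\mu$, the
differentiation theorem for measures shows that $\sigma$ has the local
dimensions $d_\pm$ at $\sigma$-almost every point.

Left and right multiplication by $e$ are commuting spectral resolutions on
$L^2$. So any two positive operators $P,Q\in L^2$ define a finite complex
measure $\Theta$ on $\Sigma\times\Sigma$ such that, for bounded $f$ and $g$,
\begin{equation}
\tau[Pf(\Lambda)Qg(\Lambda)^*]=\iint f(\lambda)g(\lambda')^*\,d\Theta .
\label{Theta}
\end{equation}
Both marginals of $|\Theta|$ are absolutely continuous with respect to $\mu$.
The joint spectral projection of the diagonal $\lambda=\lambda'$ is the limit of
$Y\mapsto\sum_je(E_j)Ye(E_j)$ over refining partitions of vanishing mesh. This
limit is the conditional expectation onto the commutant of $\Lambda$. Hence the
restriction of $\Theta$ to the diagonal is the measure $\nu$ of (\ref{K}).
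Finally, let $f_\eta(\lambda)=(z-\lambda)^*/(|z-\lambda|^2+\eta^2)$. If $z$ is
not an atom of $\mu$, then
\begin{equation}
R(z)=\|P^{1/2}f_0(\Lambda)Q^{1/2}\|_2^2 .
\label{RPQ}
\end{equation}

To prove (\ref{low}), replace $P$ and $Q$ by $\min(P,m)$ and $\min(Q,m)$. This
decreases the right-hand side of (\ref{RPQ}), and the corresponding measures
(\ref{K}) increase to $\nu$ as $m\to\infty$. It is therefore enough to obtain
the lower bound $\int2(2-d_-)^{-1}d\nu$ when $\nu$ and $\Theta$ refer to the
truncated pair.

Let $W_\eta=P^{1/2}f_\eta(\Lambda)Q^{1/2}$. For almost every $z$ the function
$f_0$ is integrable with respect to $\mu$ and $|\Theta|$. Then $W_0\in L^1$ and
(\ref{Theta}) holds for $f=f_0$. For $\eta>0$ we have
$R\ge\|W_0\|_2^2\ge2\,\mathrm{Re}\,\tau(W_0W_\eta^*)-\|W_\eta\|_2^2$. On
separating the diagonal of $\Theta$ this becomes
\begin{equation}
R(z)\ge U_\nu(z,\eta)-3\iint_{\lambda\ne\lambda'}
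\frac{d|\Theta|}{|z-\lambda|\,(|z-\lambda'|^2+\eta^2)^{1/2}} .
\label{var}
\end{equation}
Fix $n$ and take $\eta=\eta(z)=\max(\eta_\nu(z),T^{-n})$. Then
$U_\nu(z,\eta)\le T$, so (\ref{var}) is also a lower bound for $\min(R,T)$. The
integral over $\Omega$ of the kernel in the last term is $O(\log T)$ uniformly
in $\lambda,\lambda'$, and it is bounded in $T$ for each pair
$\lambda\ne\lambda'$. By dominated convergence this term contributes
$o(\log T)$, and
\begin{equation}
\int_\Omega\min(R,T)\,d^2z\ge\int d\nu(\lambda)\int_\Omega
\frac{d^2z}{|z-\lambda|^2+\eta(z)^2}-o(\log T).
\label{low2}
\end{equation}

Take a $\nu$-typical $\lambda$, a real number $c<d_-(\lambda)$ and $\theta>0$.
Then $\nu(\Delta(\lambda,r))\le Cr^c$ for bounded $r$. If $|z-\lambda|=r\le1$,
summation over dyadic annuli gives
\[
U_\nu(z,\theta r)\le\frac{\nu(\Delta(\lambda,2r))}{\theta^2r^2}
+4\int_{|\lambda'-\lambda|\ge2r}\frac{d\nu(\lambda')}{|\lambda'-\lambda|^2}
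\le C'r^{c-2}.
\]
Hence $\eta(z)\le\theta r$ whenever $C''T^{-\kappa}\le r\le1$, where
$\kappa=\min(n,(2-c)^{-1})$. The inner integral in (\ref{low2}) is thus at least
$2\pi\kappa(1+\theta^2)^{-1}\log T-O(1)$. Divide by $\pi\log T$, take the lower
limit, and let $\theta\to0$ and $c\uparrow d_-(\lambda)$. Fatou's lemma,
(\ref{cake}) and the limit $n\to\infty$ now give (\ref{low}).

For the upper bound we have $P,Q\in L^2$ without truncation. For $z\notin\Sigma$
put $a=|z-\lambda|$ and $b=|z-\lambda'|$. By (\ref{Theta}) and (\ref{RPQ}),
$|R-U_\nu|\le\iint_{\lambda\ne\lambda'}(ab)^{-1}d|\Theta|$. If
$|\lambda-\lambda'|<\delta$ we use $(ab)^{-1}\le a^{-2}+b^{-2}$. Otherwise
$\max(a,b)\ge\delta/2$, and so
$(ab)^{-1}\le\delta(a^{-2}+b^{-2})+\delta^{-3}$. Let $\sigma_\delta$ be the sum
of the two marginals of
$(\mathbf 1_{0<|\lambda-\lambda'|<\delta}+\delta)|\Theta|$. Then
$\sigma_\delta\ll\mu$, its mass $\|\sigma_\delta\|$ tends to zero with $\delta$,
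and
\begin{equation}
|R(z)-U_\nu(z)|\le U_{\sigma_\delta}(z)+C_\delta\qquad(z\notin\Sigma).
\label{diag}
\end{equation}
The set $\Sigma$ has zero area. With $\omega=\nu+\sigma_\delta$ we obtain
\begin{equation}
\int_\Omega\min(R,T)\,d^2z\le\int J_T\,d\omega+O(1),\qquad
J_T(\lambda)=\int_\Omega\frac{d^2z}{|z-\lambda|^2+\eta_\omega(z)^2}.
\label{up2}
\end{equation}

Suppose that $\omega(\Delta(\lambda,r))>4Tr^2$ for some $r\le1$. Then
$|z-\lambda|^2+\eta_\omega(z)^2\ge r^2$ for all $z$, for otherwise this disk
alone would contribute more than $T$ to $U_\omega(z,\eta_\omega(z))$. It follows
that
\begin{equation}
J_T(\lambda)\le2\pi\log(1/r)+C .
\label{J}
\end{equation}
If $d_+(\lambda)<c<2$ and $T$ is large, we may take $r=(5T)^{-1/(2-c)}$. So the
upper limit of $J_T/(\pi\log T)$ is at most $2/(2-d_+)$ at $\omega$-almost every
point.

It remains to dominate $J_T$. Choose $c_0<c_1<2$ above the upper box dimension
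of $\Sigma$, so that $\Sigma$ is covered by $O(2^{c_0j})$ sets of diameter less
than $2^{-j}$. The points with $\omega(\Delta(\lambda,2^{-j}))<2^{-c_1j}$ then
have $\omega$-measure $O(2^{-(c_1-c_0)j})$. Let $j(\lambda)$ be the last
$j\ge0$ for which $\lambda$ is such a point, or zero if there is none. This
function is $\omega$-integrable, and in particular $d_+\le c_1$ almost
everywhere. In (\ref{J}) we can take $r=2^{-j}$, with $j$ the least integer
exceeding both $j(\lambda)$ and $(2-c_1)^{-1}\log_2(4T)$. Thus
$J_T\le C(j(\lambda)+\log T)$ for $T\ge2$. From (\ref{cake}), (\ref{up2}) and
the reverse Fatou lemma,
\[
\limsup_{v\to0}\bar\alpha(v)\le\int\frac{2\,d\nu}{2-d_+}
+\frac{2\|\sigma_\delta\|}{2-c_1}<\infty .
\]
Letting $\delta\to0$ completes the proof of II. Note that under these
assumptions $R$ is real analytic and strictly subharmonic off $\Sigma$. Hence
$D$ and the support $\overline D$ have the same area.

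Statement III is proved by a Dirichlet integral, in the manner of the classical
area theorem for conformal maps. Here $R=U_\mu$. Consider first a circle, which
we may take to be $|z|=1$. Let $V$ be its exterior (upper signs) or its interior
(lower signs). We show that $|D\cap V|\le\pi v^2$. For the interior this is
trivial when $v\ge1$, so there we assume $v<1$. Put
\[
w=\bigl||z|^2-1\bigr|,\qquad q=v^2wU_\mu,\qquad g=\min(q,w),\qquad
\psi(x)=\pm\tfrac12\log(1\pm x).
\]
Then $D\cap V=\{q>w\}$ and $\psi(w)=|\log|z||$. The function $q$ is a Poisson
integral. It is positive and harmonic in $V$, and equals $v^2$ at the centre of
$V$, by which we mean $\infty$ or $0$. Harnack's inequality gives
$|\nabla q|\le2(1+|z|)$ where $q<w$. So $g$ is Lipschitz, and it vanishes on the
circle. In the interior case $\max g<1$, so $\psi(g)$ is Lipschitz in both
cases.

The function $\chi=\psi(w)-\psi(g)$ is non-negative, vanishes on the circle, and
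is positive exactly on $\{q<w\}$, where $g$ is harmonic. Testing this
harmonicity against $(\chi-\theta)_+$ and letting $\theta\downarrow0$ gives
$\int_V\nabla\chi\cdot\nabla g\,d^2z=0$. The logarithmic singularity of $\chi$
at the centre produces no boundary term. Integration along rays gives
$\int_V\nabla\psi(w)\cdot\nabla g\,d^2z=2\pi v^2$. As
$\psi'(w)|\nabla w|^2=2$, we conclude that
\begin{equation}
2\pi v^2=\int_V\psi'(g)|\nabla g|^2\,d^2z
\ge2|D\cap V|+\int_{q<w}\psi'(q)|\nabla q|^2\,d^2z .
\label{dir}
\end{equation}
This is the required bound. If $|D|=2\pi v^2$, then (\ref{dir}) shows that $q$
is constant near infinity, so $\mu$ is uniform. In that case $D=\{w<v^2\}$, whose
area is $2\pi v^2$ exactly when $v\le1$. A measure on a line can be wrapped onto
tangent circles of growing radius. The potentials $U$ converge off the line, and
Fatou's lemma completes the proof of III.

To prove IV, let $\Gamma$ be the union of the arcs. It is a finite union of
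$C^1$ graphs in suitable coordinates. The shear which straightens a graph of
slope at most $\theta$ preserves area and changes distances by a factor of at
most $1+\theta$. By III,
\begin{equation}
T\,|\{U_\sigma>T\}|\le C_\Gamma\|\sigma\|
\label{weak}
\end{equation}
for every positive measure $\sigma$ on $\Gamma$. Suppose that
$|F_1-F_2|\le U_\sigma+C$, and put $\varepsilon=\|\sigma\|^{1/2}$. For large
$T$,
\[
\{F_1>T\}\subset\{F_2>(1-2\varepsilon)T\}\cup\{U_\sigma>\varepsilon T\},
\]
and likewise with $F_1$ and $F_2$ exchanged. By (\ref{weak}), passing from $F_1$
to $F_2$ changes finite upper and lower limits of $T|\{F>T\}|$ by
$O(\varepsilon)$. In view of (\ref{diag}) we may therefore replace $R$ by
$U_\nu$, and then approximate $\nu$ in total variation.

Removing from each arc the preceding ones cuts $\Gamma$ into countably many
disjoint sub-arcs. So we may take $\nu$ to be a finite sum of point masses and
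of measures $c\,dx$ on graphs of slope at most $\theta$, with disjoint compact
supports. Near each support the other terms contribute $O(1)$ to $U_\nu$, and
hence the areas add asymptotically. A point mass $m$ gives the area $\pi m/T$. A
straight segment with density $c$ and mass $m$ has $U(x+iy)=\pi c/|y|+O(1)$
above and below its interior points. Together with III, this shows that it gives
an area asymptotic to $2\pi m/T$. For a graph this changes by a factor of at
most $(1+\theta)^2$. Letting $\theta\to0$ proves IV.

We close with examples. Let $H_0=[h_{j-k}]$ be a banded Toeplitz matrix with
$m\times m$ blocks. It differs from a block circulant by bounded rank, so its
limit is the symbol $h(\varphi)=\sum_jh_je^{ij\varphi}$. Assume that the
eigenvalues of $h(\varphi)$ are simple for almost all $\varphi$, that none of
them is independent of $\varphi$, and that their squared condition numbers
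$K_j(\varphi)$ are integrable. By their Puiseux expansions the eigenvalues trace
out finitely many $C^1$ arcs, and $\mu=\mu_1$. If we normalize the eigenvectors
by $|x_j|=|y_j|$, then $|x_j|^4=K_j$, so $S,S^{-1}\in L^4$. By IV,
\[
\lim_{v\to0}\frac{|D|}{v^2}=\frac1m\sum_{j=1}^m\int_0^{2\pi}K_j(\varphi)\,
d\varphi .
\]
In particular, every scalar banded Toeplitz matrix with non-constant symbol
shares the asymptotic area $2\pi v^2$ with the Jordan block.

The next order singles out the circle. Let $H_0$ be normal, with $\mu$ the
normalized arc length on a smooth simple closed curve $\Gamma$ of length $L$ and
curvature $k(s)$. Let $z$ lie at a small signed distance $y$ along the normal at
$\Gamma(s)$. For $|t|\le L/2$,
\[
|z-\Gamma(s+t)|^2=y^2+(1-ky)t^2+O(|y||t|^3+t^4).
\]
The left-hand side and the main term are both comparable with $y^2+t^2$, so
their reciprocals differ by a bounded amount. Dominated convergence gives,
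uniformly in $s$,
\begin{gather*}
LR(z)=\frac{\pi}{|y|}+\frac{\pi k}2\,\mathrm{sgn}\,y+E(s)-\frac4L+o(1),\\
E(s)=\int_{-L/2}^{L/2}\Bigl[\frac1{|\Gamma(s+t)-\Gamma(s)|^2}-\frac1{t^2}
\Bigr]dt .
\end{gather*}
The widths of $D$ on the two sides of $\Gamma$ are therefore
$\pi v^2/L+\pi v^4L^{-2}(E-4/L\pm\pi k/2)+o(v^4)$. Integrating the area element
$(1-ky)\,dy\,ds$ we get
\[
|D|=2\pi v^2+\frac{2\pi v^4}{L^2}\,[\mathcal E(\Gamma)-4]+o(v^4),\qquad
\mathcal E(\Gamma)=\int E(s)\,ds .
\]
The quantity $\mathcal E$ is O'Hara's M\"obius energy \cite{OH}. It is at least
4, with equality only for circles \cite{FHW}. So the bound in III fails on every
other smooth simple closed curve.

Next let $H_0$ be Hermitean with a Cantor spectrum. Take two or more
similarities $F_i$ with ratios $r_i$ which map $[0,1]$ onto disjoint
subintervals. Let $\sum_ir_i^d=1$ and $\mu=\sum_ir_i^d\,\mu\circ F_i^{-1}$. This
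measure has local dimension $d$, so $\bar\alpha\to2/(2-d)$. If some ratio
$\log r_i/\log r_j$ is irrational, then in fact
\begin{equation}
|D|\sim\frac{2\pi v^2}{2-d}\qquad(v\to0).
\label{cantor}
\end{equation}
To see this we use Lalley's renewal method \cite{La}. Put
$a(x)=\alpha(e^{-x/2})$ for $x>0$ and $a(x)=0$ otherwise. By III, $a\le2$. Let
$U_i$ be the potential of the $i$th term of $\mu$ and let
$\xi_i=(2-d)\log(1/r_i)$. For large $T=e^x$, scaling gives
$T|\{U_i>T\}|=\pi r_i^da(x-\xi_i)$. The sets $\{U_i>T\}$ are disjoint, and
\[
\textstyle\bigcup_i\{U_i>T\}\subset D\subset\bigcup_i\{U_i>T-C\}.
\]
Since $\int^\infty|\{T-C<U_i\le T\}|\,dT$ is finite, the function
$a(x)-\sum_ir_i^da(x-\xi_i)$ is integrable. Its convolution with the indicator
of $[0,\theta]$ is directly Riemann integrable. By the key renewal theorem
\cite[XI.1]{Fe}, $\theta^{-1}\int_{x-\theta}^xa$ has a limit as $x\to\infty$,
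and by II this limit is $2/(2-d)$. As $e^{-x}a(x)$ is non-increasing for $x>0$,
letting $\theta\to0$ gives (\ref{cantor}).

Without the irrationality (\ref{cantor}) can fail. Take $m$ equally spaced
intervals of length $m^{-2}$ spanning $[0,1]$, so that $d=1/2$ and
$\bar\alpha\to4/3$. Generation $k$ consists of $m^k$ intervals of length
$m^{-2k}$. Put $v^2=m^{1-3k}$ and $r=m^{1/2-2k}$, and let $z$ be farther than
$1.1r$ from all these intervals. The nearest one contributes at most
$v^{-2}/1.21$ to $R(z)$. The distance from $z$ to any other is at least half the
distance between the two intervals. So the others contribute at most
$C\sum_{j\le k}m^{-j}m^{4j-2}\le C'v^{-2}/m$, with absolute constants. For large
$m$ it follows that $z\notin D$. Hence
$\alpha(v)\le(1.1+m^{-1/2})^2<4/3$ for all $k$, and $\alpha$ has no limit.

Our last example is the Jordan block with random entries,
$H_0=[(s_j/s_{j-1})\delta_{j-1,k}]$. Here $s_j>0$ is a stationary ergodic
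sequence with bounded ratios and finite means $\langle s_0^{\pm2}\rangle$. The
limit is $SuS^{-1}$, where $S=\mathrm{diag}(s_j)$, $u$ is the two-sided shift,
and $\tau$ is the mean diagonal entry. The measure $\mu$ is uniform on the unit
circle, and the ergodic theorem gives
$K=\langle s_0^2\rangle\langle s_0^{-2}\rangle$. Expanding $(z-u)^{-1}$ in
powers of $u$ we find
\[
R(z)=\sum_n|z|^{-2n-2}\langle s_n^2/s_0^2\rangle ,
\]
where the sum is over $n\ge0$ if $|z|>1$ and over $n<0$ if $|z|<1$.

Given $2\le p<4$, choose $p<p_1<4$. Let $\log s_j$ be the stationary
concatenation of independent excursions $0\to-h\to h\to0$ with unit steps, the
height $h\ge1$ having probability proportional to $e^{-p_1h}$. Then
$S,S^{-1}\in L^p$, while $\langle s_{2h}^2/s_0^2\rangle\ge ce^{(4-p_1)h}$. So
$D$ contains the annulus $1<|z|<e^{1-p_1/4}$ for all $v$, although $K$ is a
finite constant and $d=1$. Thus (\ref{up}) fails if $L^4$ is replaced by $L^p$.

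Now use excursions $0\to h\to0$ with probabilities proportional to
$h^{-2}e^{-2h}$. Then $s_0\ge1$ and $\langle s_0^2\rangle<\infty$, but
$\langle s_0^p\rangle=\infty$ for all $p>2$. We have
$R\le\langle s_0^2\rangle/||z|^2-1|$, so $\alpha\le2\langle s_0^2\rangle$. Let
$H_0=S_1\Lambda_1S_1^{-1}$ be any diagonalization. Then $W=S^{-1}S_1\in L^2$
satisfies $uW=W\Lambda_1$. The map $Y\mapsto uY-Y\Lambda_1$ is normal on $L^2$,
so also $u^*W=W\Lambda_1^*$, and $WW^*$ commutes with $u$. By ergodicity the
main diagonal of $WW^*$ is a constant $c>0$. The main diagonal of $S_1S_1^*$ is
then $cs_j^2$, and hence $S_1\notin L^p$ for $p>2$. So the square integrability
obtained in I cannot be improved to any higher power, even when $\alpha$ is
bounded.

\end{document}
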